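\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,theorem}

{\theorembodyfont{\slshape}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
}
\def\proof{{\noindent\sc Proof. \quad}}
\newcommand{\proofof}[1]{{\noindent\sc Proof of #1. \quad}}
\def\eproof{{\mbox{}\hfill$\Box$}\par\medskip}

\def\C{{\mathbb{C}}}
\renewcommand{\P}{\mathbb{P}}
\def\E{\mathop{\mathbb{E}}\nolimits}
\def\Cnn{\C^{n\times n}}
\def\cond{\mathsf{cond}}
\def\condmin{\mathsf{cond}_{\min}}
\def\condmax{\mathsf{cond}_{\max}}
\def\Id{\mathsf{Id}}
\def\KL{\mathsf{KL}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\z{\zeta}
\def\eps{\varepsilon}

\begin{document}
\sloppy

\title{\bf On the condition of characteristic polynomials:\\
sharp estimates and limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

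\begin{quote}{\small
{\bf Abstract.}\quad
For an $n\times n$ complex standard Gaussian matrix we determine, up to a
bounded additive error, the expected logarithm of the normwise condition
number of each zero of the characteristic polynomial, in Kostlan's numbering
of the zeros. We also find limit laws for the best and the worst conditioned
zero. For i.i.d.\ centered entries of variance one we prove a lower bound
which holds, with high probability, for all zeros and all scalings of the
matrix. We match it by an upper bound when the entries have all moments and
are real or have a bounded density on $\C$. In that case the optimal scaling
leaves a largest condition number of $e^{n/(2e)+o(n)}$.
}
\end{quote}

\smallskip

\noindent{\bf AMS subject classifications:} 65F35, 65H04, 60B20

\smallskip

\noindent{\bf Key words:} characteristic polynomial, condition number,
Ginibre ensemble, universality

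\section{Introduction}\label{sec:intro}

Numerical analysts avoid the characteristic polynomial when they compute
eigenvalues, since its zeros can be very sensitive to errors in its
coefficients. B\"urgisser, Cucker and Rocha Cardozo~\cite{BCR} showed that
this sensitivity is typical, by proving lower bounds for Gaussian matrices.
Three questions remain. How large is the sensitivity really? Does it depend on
the entries being Gaussian? Can it be removed by scaling the matrix? This
paper addresses all three.

We use the setting of~\cite{BCR}. For a complex polynomial $f$ of degree $n$,
let $\|f\|$ be the Euclidean norm of its coefficients in the monomial basis.
The relative normwise condition number of $f$ at a zero $\z$ is
\begin{equation}\label{eq:cond}
 \cond(f,\z)=\frac{\|f\|\,\|(1,|\z|,\ldots,|\z|^n)\|}{|\z|\,|f'(\z)|},
\end{equation}
read as $\infty$ if the denominator vanishes. Its smallest and largest values
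over the zeros of $f$ are denoted by $\condmin(f)$ and $\condmax(f)$. We write
$\chi_A$ for the characteristic polynomial of $A\in\Cnn$. A {\em standard
Gaussian} matrix is one whose entries have independent $N(0,1)$ real and
imaginary parts.

Given such a matrix, number its eigenvalues at random, choosing the
enumeration $\lambda_1,\ldots,\lambda_n$ with probability proportional to
$\prod_i|\lambda_i|^{2(i-1)}$. We call this the {\em Kostlan numbering}. It
realizes Kostlan's theorem~\cite{Kostlan}: the $|\lambda_i|^2$ are independent
and $|\lambda_i|^2\sim\chi^2_{2i}$ (see \S\ref{se:gauss}). The main theorem
of~\cite{BCR} states that
$$
 \E\ln\cond(\chi_A,\lambda_i)\ \ge\ \tfrac12(n-1)\ln i-0.79\,n-0.5\,i,
$$
that the minimum of these expectations is at least $0.05\,n-O(1)$, and that
their average is at least $\frac12(n-1)\ln n-1.54\,n$. We know of no later
improvement of these bounds and of no matching upper bounds.

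Our first result turns all three into equalities with a bounded error. Put
$\ln_+x:=\max\{\ln x,0\}$ and
$$
 \alpha_i:=\tfrac12\E\ln_+\chi^2_{2i}
 =\frac12\sum_{k=0}^{i-1}\frac1{k!}\int_{1/2}^\infty t^{k-1}e^{-t}\,dt .
$$
Then $\alpha_1=0.2798\ldots$ and $\alpha_i=\frac12\ln(2i)+O(1/i)$.

\begin{theorem}\label{th:main}
Let $A\in\Cnn$ be standard Gaussian, with eigenvalues
$\lambda_1,\ldots,\lambda_n$ in the Kostlan numbering. Uniformly in $n$ and
$1\le i\le n$,
$$
 \E\ln\cond(\chi_A,\lambda_i)=\alpha_i\,n-\frac i2-\frac12\ln i+O(1).
$$
Moreover,
$$
 \min_{1\le i\le n}\E\ln\cond(\chi_A,\lambda_i)=\alpha_1\,n+O(1)
$$
and
$$
 \E\Big(\frac1n\sum_{i=1}^n\ln\cond(\chi_A,\lambda_i)\Big)
 =\frac12(n-1)\ln n-\frac{3-2\ln2}{4}\,n+O(1).
$$
\end{theorem}

Thus the constants $0.05$ and $1.54$ above have the optimal values
$0.2798\ldots$ and $0.4034\ldots$. The next result controls all the zeros at
once and does not refer to a numbering. Let $R:=\inf_{k\ge1}r_k$, where the
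$r_k\ge0$ are independent and $r_k^2\sim\chi^2_{2k}$.

\begin{theorem}\label{th:extremes}
Let $A\in\Cnn$ be standard Gaussian. The following holds as $n\to\infty$.
\begin{description}
\item[(i)] With the maximum taken over the eigenvalues of $A$,
$$
 \E\max_\lambda\Big|\ln\cond(\chi_A,\lambda)-n\ln_+|\lambda|
 +\frac{|\lambda|^2}4\Big|=O(\ln n).
$$
\item[(ii)] $\E\ln\condmin(\chi_A)=n\E\ln_+R+O(\ln n)$, and
$\frac1n\ln\condmin(\chi_A)$ converges in distribution to $\ln_+R$.
\item[(iii)] $\E\ln\condmax(\chi_A)=\frac n2\ln\frac{2n}e+o(\ln n)$, and
$$
 \frac{2\ln\condmax(\chi_A)-n\ln(2n/e)}{\sqrt{\ln n}}
$$
converges in distribution to $N(0,1)$.
\end{description}
\end{theorem}

The simulations in~\cite[\S4.1]{BCR} left undecided whether
$\E\ln\condmax(\chi_A)$ has order $n\ln n$ or $n\ln n\ln\ln n$. Part~(iii)
settles this. Part~(i) shows that the first formula of Theorem~\ref{th:main}
holds with error $O(\ln n)$ for every numbering with
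$|\lambda_i|^2\sim\chi^2_{2i}$.

We now allow other distributions and other scalings. An {\em i.i.d.\ matrix}
is a matrix $G\in\Cnn$ whose entries are independent copies of a fixed real or
complex random variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$. An event holds
{\em with high probability} if its probability tends to $1$ as $n\to\infty$.
Define
$$
 U(r):=\begin{cases}\frac n2\ln\frac ne+\frac{r^2}2&\mbox{if }0\le r\le\sqrt n,\\
 n\ln r&\mbox{if }r\ge\sqrt n,\end{cases}
$$
and, for $\sigma>0$,
$$
 \Phi_\sigma(\lambda):=n\ln_+|\lambda|+U(1/\sigma)-U(|\lambda|/\sigma).
$$
If $\max\{1,|\lambda|\}\le\sigma\sqrt n$, this is simply
$n\ln_+|\lambda|+(1-|\lambda|^2)/(2\sigma^2)$.

\begin{theorem}\label{th:iid}
Let $G$ be an i.i.d.\ matrix and $\eps>0$.
\begin{description}
\item[(i)] With high probability, for all $\sigma>0$ and all eigenvalues
$\lambda$ of $\sigma G$,
$$
 \ln\cond(\chi_{\sigma G},\lambda)\ \ge\ \Phi_\sigma(\lambda)-\eps n .
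$$
\item[(ii)] Suppose that all moments of $\xi$ are finite, and that $\xi$ is
real or has a bounded density on $\C$. With high probability, for all
$\sigma>0$ and all eigenvalues $\lambda$ of $\sigma G$,
$$
 \big|\ln\cond(\chi_{\sigma G},\lambda)-\Phi_\sigma(\lambda)\big|\ \le\ n^\eps .
$$
\end{description}
\end{theorem}

Part~(ii) covers real Gaussian matrices and random sign matrices. Since the
theorem is uniform in $\sigma$, it shows that no scalar factor removes the
ill-conditioning, even one chosen after seeing the matrix.

\begin{corollary}\label{cor:scale}
For an i.i.d.\ matrix $G$ and $\eps>0$, with high probability,
$$
 \inf_{\sigma>0}\ln\condmax(\chi_{\sigma G})\ \ge\ \Big(\frac1{2e}-\eps\Big)n .
$$
Under the hypotheses of Theorem~\ref{th:iid}(ii), the choice
$\sigma=\sqrt{e/n}$ gives $\ln\condmax(\chi_{\sigma G})\le\frac n{2e}+n^\eps$
with high probability.
\end{corollary}

The proof in~\cite{BCR} bounds $|\lambda_i-\lambda_j|$ by
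$|\lambda_i|+|\lambda_j|$. We instead compute the expectation of
$\ln|\lambda_i-\lambda_j|$ given all the moduli, in terms of the inversions of
the Kostlan numbering. The expected sum over all pairs, which is the mean
energy of the Ginibre ensemble, was computed by Shakirov~\cite{Shakirov}.
Theorem~\ref{th:main} needs the contribution of each single eigenvalue.

Much is known about the size of $|\chi_A(z)|$: its Gaussian
fluctuations~\cite{RV}, its moments~\cite{WW,BDHK}, and its
maximum~\cite{Lambert,CL}. Condition numbers depend on how small $\chi_A'$ is
at the zeros. For Theorem~\ref{th:extremes}(iii) we relate this to large values
of $1/\chi_A$ just outside the spectrum. We find these by the truncated second
moment method for log-correlated fields, as used in~\cite{ABB,Berestycki}.
Theorem~\ref{th:iid} rests on the global and local circular laws and on known
bounds for eigenvalue gaps.

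Section~\ref{se:prelim} contains the tools, Section~\ref{se:proofs} the proofs
of the results above, and Section~\ref{se:remarks} some complements.

\section{Preliminaries}\label{se:prelim}

The letters $C,c$ denote positive constants that may change from line to
line. They are absolute in the Gaussian case, and may depend on $\xi$ and
$\eps$ in statements about general i.i.d.\ matrices. The eigenvalues of $G$
are $z_1,\ldots,z_n$. A standard Gaussian matrix is written $A=\sqrt2\,G$, and
$G$ is then called a {\em Ginibre matrix}.

\subsection{Condition of characteristic polynomials}

Let $\Lambda(r):=\ln\|(1,r,\ldots,r^n)\|$. Bounding a geometric sum in two ways
gives
\begin{equation}\label{eq:Lambda}
 0\le\Lambda(r)-n\ln_+r\le\tfrac12\min\big\{\ln(n+1),\,
 -\ln(1-\min\{r^2,r^{-2}\})\big\}.
\end{equation}
Write $\chi_G=\sum_ka_kX^k$ and $\|\chi_G\|_s^2:=\sum_k|a_k|^2s^{2k}$. This is
the mean of $|\chi_G|^2$ on the circle of radius $s$. As
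$\chi_{\sigma G}(X)=\sigma^n\chi_G(X/\sigma)$, formula~\eqref{eq:cond} becomes
\begin{equation}\label{eq:scaled}
 \ln\cond(\chi_{\sigma G},\sigma z_j)
 =\ln\|\chi_G\|_{1/\sigma}+\Lambda(\sigma|z_j|)-\ln|z_j\chi_G'(z_j)| .
\end{equation}
The following bound uses the well-known orthogonality of the terms of a random
determinant (cf.~\cite{BCG}).

\begin{lemma}\label{le:coef}
For an i.i.d.\ matrix $G$ there is a random variable $S\ge0$ with $\E S=n+1$
such that, for all $z\in\C$,
$$
 \max\big\{\|\chi_G\|_{|z|},\,|z\chi_G'(z)|\big\}\le Cn^3\sqrt S\,e^{U(|z|)} .
$$
\end{lemma}

\proof
The coefficient $a_k$ is a signed sum of $\binom nk(n-k)!$ distinct squarefree
monomials in the entries. These are orthonormal, so $\E|a_k|^2=n!/k!$. Put
$S:=\sum_kk!\,|a_k|^2/n!$. Then $|a_k|^2r^{2k}\le S\,n!\,r^{2k}/k!$. For
$r\le\sqrt n$ we have $n!\,r^{2k}/k!\le n!\,e^{r^2}\le C\sqrt n\,e^{2U(r)}$.
For $r\ge\sqrt n$ we have $n!\,r^{2k}/k!\le r^{2n}$. Now sum over $k$.
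\eproof

\subsection{Eigenvalues of Gaussian matrices}\label{se:gauss}

Let $G$ be a Ginibre matrix. Its eigenvalues, in uniformly random order, have
the density~\cite{Ginibre}
\begin{equation}\label{eq:ginibre}
 \frac{|\Delta(z)|^2e^{-\sum_j|z_j|^2}}{\pi^n\prod_{k=1}^nk!},\qquad
 \Delta(z)=\prod_{j<k}(z_k-z_j)
 =\sum_{\tau\in\mathfrak S_n}\mathrm{sgn}(\tau)\prod_jz_j^{\tau(j)-1}.
\end{equation}
They form the determinantal process of the orthonormal functions
$\phi_a(z)=z^{a-1}e^{-|z|^2/2}/\sqrt{\pi(a-1)!}$, $1\le a\le n$. By Hadamard's
inequality, its $k$-point intensity is at most $\pi^{-k}$.

Put $t_j:=|z_j|^2$. Let $\Gamma_1,\Gamma_2,\ldots$ be independent, with
densities $g_a(t)=t^{a-1}e^{-t}/(a-1)!$, so that $2\Gamma_a\sim\chi^2_{2a}$.
We have
\begin{equation}\label{eq:gsum}
 \sum_{a\ge1}g_a(t)=1,\qquad F(t):=\sum_{a=1}^ng_a(t)=\P(\Gamma_n>t).
\end{equation}
Integrating out the arguments in~\eqref{eq:ginibre} shows that
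$(t_1,\ldots,t_n)$ has density $\frac1{n!}\sum_\tau\prod_jg_{\tau(j)}(t_j)$.
The Kostlan numbering draws $\tau$ with probability proportional to
$w(\tau):=\prod_jt_j^{\tau(j)-1}$ and sets $\lambda_{\tau(j)}=\sqrt2\,z_j$. So
$(\tau,t_1,\ldots,t_n)$ has density $\frac1{n!}\prod_jg_{\tau(j)}(t_j)$, and we
may write $|\lambda_a|^2=2\Gamma_a$. Given the moduli, $\tau$ is independent
of the arguments.

Let $\psi$ be the digamma function. The $k$th cumulant of $\ln\Gamma_a$ is
$\psi^{(k-1)}(a)$, and $\sum_{a\le n}\psi(a)=n\psi(n)-n+1$. Hence
$\ln|\det G|=\frac12\sum_{a\le n}\ln\Gamma_a$ has variance
$\frac14\ln n+O(1)$, each of its higher cumulants is bounded in $n$, and
\begin{equation}\label{eq:det}
 \E\ln|\det G|=U(0)+O(1),\qquad
 \frac{\ln|\det G|-U(0)}{\frac12\sqrt{\ln n}}\to N(0,1)
\end{equation}
in distribution.

Division by $|\chi_G'(z_n)|^2$ cancels the factors of $|\Delta|^2$ that contain
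$z_n$, as in the proof of~\cite[Thm.~2]{BCR}. For measurable $f\ge0$ this gives
\begin{equation}\label{eq:cancel}
 \E\sum_{j=1}^n\frac{f(z_j)}{|\chi_G'(z_j)|^2}
 =\frac1{\pi(n-1)!}\int_\C f(z)e^{-|z|^2}dz ,
\end{equation}
where $dz$ is the area measure.

The next identity is the key to Theorem~\ref{th:main}.

\begin{lemma}\label{le:inv}
Write $\mathbf t=(t_1,\ldots,t_n)$. For $j\ne k$,
$$
 \E\Big(\ln\frac{|z_j-z_k|}{\max\{|z_j|,|z_k|\}}\ \Big|\ \mathbf t\Big)
 =\E\Big(\frac{\one\{(t_j-t_k)(\tau(j)-\tau(k))<0\}}{|\tau(j)-\tau(k)|}
 \ \Big|\ \mathbf t\Big).
$$
\end{lemma}

\proof
Given $\mathbf t$, the arguments $\theta_1,\ldots,\theta_n$ have density
$|\Delta|^2/\sum_\tau w(\tau)$ with respect to the uniform distribution. We may
assume that $q:=|z_j|/|z_k|<1$. The logarithm on the left is then
$$
 -\sum_{h\ne0}\frac{q^{|h|}}{2|h|}\,e^{\ii h(\theta_j-\theta_k)} .
$$
Multiply by $\Delta\overline\Delta$, expanded as a sum over pairs
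$(\tau,\tau')$, and integrate. A pair contributes only if $\tau'\ne\tau$ and
the two agree outside $\{j,k\}$. Then $\tau'=\tau\circ(j\,k)$, the signs are
opposite, and the contribution is $\sqrt{w(\tau)w(\tau')}\,q^d/(2d)$ with
$d=|\tau(j)-\tau(k)|$. If $\tau(j)>\tau(k)$, then $w(\tau)=q^{2d}w(\tau')$, so
$(\tau,\tau')$ and $(\tau',\tau)$ together contribute $w(\tau)/d$. Sum over
these $\tau$ and divide by $\sum_\tau w(\tau)$.
\eproof

We also need the moments of the power sums $P_k:=\sum_j(z_j/\sqrt n)^k$. The
argument is that of Diaconis and Shahshahani~\cite{DS} for unitary matrices.
For Schur function averages in the Ginibre ensemble see~\cite{FR}.

\begin{lemma}\label{le:schur}
Let $f(x_1,x_2,\ldots)$ be a complex polynomial of degree at most
$K\le\sqrt n$, where $x_k$ has degree $k$. Let $\gamma_k$ be independent
rotation invariant complex Gaussians with $\E|\gamma_k|^2=k$. Then
$$
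 \E|f(P_1,P_2,\ldots)|^2=\big(1+O(K^2/n)\big)\E|f(\gamma_1,\gamma_2,\ldots)|^2 .
$$
\end{lemma}

\proof
Regard $x_k$ as the $k$th power sum and expand $f=\sum_{|\nu|\le K}f_\nu s_\nu$
in Schur functions. These are orthonormal for the Hall inner product, in which
the monomials $\prod_kx_k^{m_k}$ are orthogonal with squared norms
$\prod_kk^{m_k}m_k!$ \cite[\S I.4]{Macdonald}. So the expectation on the right
is $\sum|f_\nu|^2$. On the other hand,
$s_\nu(z)\Delta(z)=\pm\det(z_j^{\nu_a+n-a})$. By~\eqref{eq:ginibre}, the
variables $s_\nu(z/\sqrt n)$ are therefore orthogonal, with squared norms
$$
 \prod_{a=1}^n\frac{(\nu_a+n-a)!}{n^{\nu_a}(n-a)!}
 =\prod_{a=1}^n\prod_{b=1}^{\nu_a}\Big(1+\frac{b-a}n\Big)=1+O(K^2/n).
$$
The assertion follows.
\eproof

\subsection{Eigenvalues of i.i.d.\ matrices}

The following known results are used only for Theorem~\ref{th:iid} and its
corollary.

\begin{theorem}\label{th:known}
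Let $G$ be an i.i.d.\ matrix.
\begin{description}
\item[(a)] {\rm\cite{TVK}} The empirical distribution of the $z_j/\sqrt n$
converges weakly, in probability, to the uniform distribution on the unit disc.
\item[(b)] {\rm\cite[Thm.~2.1]{TV}} For some $B$, the least singular value of
$G$ is at least $n^{-B}$ with high probability.
\item[(c)] {\rm\cite[Prop.~5.1]{TVK}} Fix $0<\kappa<1$. For a subspace of
$\C^n$ of dimension $1\le d\le n-n^{0.99}$, the probability that a given row of
$G$ is within distance $\kappa\sqrt{n-d}$ of it is $O(\exp(-n^{0.01}))$,
uniformly in the subspace.
\end{description}
Suppose in addition that all moments of $\xi$ are finite.
\begin{description}
\item[(d)] {\rm\cite[Thms.~2.1, 2.3, Rem.~2.5]{AEK}} With high probability,
$\max_j|z_j|\le2\sqrt n$. For fixed $\eps,B>0$, uniformly over the $C^2$
functions $f$ supported in $|z|\le4\sqrt n$ whose Laplacian satisfies
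$\|\nabla^2f\|_\infty\le B\|\nabla^2f\|_1$,
$$
 \P\Big(\Big|\sum_jf(z_j)-\frac1\pi\int_{|z|\le\sqrt n}f(z)\,dz\Big|
 >n^\eps\|\nabla^2f\|_1\Big)=O(n^{-B}).
$$
\item[(e)] {\rm\cite{Ge}, \cite[Thm.~1.9]{LO}} If $\xi$ is real then, for some
$B$, $\min_{j\ne k}|z_j-z_k|\ge n^{-B}$ with high probability.
\end{description}
\end{theorem}

For complex densities the analogue of~(e) follows from a standard singular
value argument (cf.~\cite{BGKS,JSS}), which we include.

\begin{lemma}\label{le:gap}
The conclusion of~(e) also holds if $\xi$ has all moments and a bounded density
on $\C$.
\end{lemma}

\proof
Fix $w\in\C$. If two eigenvalues are within $\delta$ of $w$, then by Weyl's
inequality the two least singular values of $G-w\Id$ have product at most
$\delta^2$. So some $2\times2$ minor of $(G-w\Id)^{-1}$ has modulus at least
$(n\delta)^{-2}$. By the Schur complement formula, the reciprocal of such a
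minor is $\pm\det X$, where $X$ is a $2\times2$ submatrix of $G$ shifted by a
function of the other entries. Conditioning on all entries but the one in
$x_{11}$ gives
$$
 \P(|\det X|\le\eta)\le\E\min\{1,C\eta^2|x_{22}|^{-2}\}
 \le C\eta^{3/2}\E|x_{22}|^{-3/2}\le C\eta^{3/2}.
$$
Take a union bound over the minors and over a $\delta/2$-net of the disc
$|w|\le2\sqrt n$. It shows that this disc contains two eigenvalues at distance
at most $\delta/2$ with probability at most
$Cn^4(n\delta)^3n\delta^{-2}=Cn^8\delta$. Now let $\delta=n^{-9}$ and use~(d).
\eproof

\subsection{Some useful bounds}

In this subsection $G$ is a Ginibre matrix and $A=\sqrt2\,G$. We first show
that little is lost when $\|\chi_A\|$ is replaced by $|\det A|$.

\begin{lemma}\label{le:D}
The variable $D:=\ln(\|\chi_A\|/|\det A|)$ satisfies $D\ge0$ and $\E D\le C$.
\end{lemma}

\proof
The first claim holds since $|\det A|=|\chi_A(0)|$. As $\|\chi_A\|$ is at most
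the maximum of $|\chi_A|$ on the unit circle, we have
$D\le\max_{|w|^2=1/2}\sum_j\ln|1-w/z_j|$. For $|u|^2\le\frac12$, the Taylor
series gives $\ln|1-u|\le-\Re(u+u^2/2)+2|u|^3$. Thus, with
$S_k:=\sum_{|z_j|>1}z_j^{-k}$,
$$
 D\le\sum_{|z_j|\le1}\ln(1+|z_j|^{-1})+2\sum_{|z_j|>1}|z_j|^{-3}+|S_1|+|S_2|.
$$
The two sums have bounded means, since the intensity is at most $1/\pi$. By
rotation invariance $\E S_k=0$. With $f=z^{-k}\one\{|z|>1\}$, the variance
formula for determinantal processes reads
$$
 \E|S_k|^2=\sum_{a\le n}\|f\phi_a\|_2^2
 -\sum_{a,b\le n}|\langle f\phi_a,\phi_b\rangle|^2 .
$$
For $k=2$ the first sum is at most $\frac1\pi\int_{|z|>1}|z|^{-4}dz=1$. For
$k=1$ put $q_a:=\P(\Gamma_a>1)$. Then $\|f\phi_1\|_2\le1$,
$\|f\phi_{a+1}\|_2^2=q_a/a$ and $\langle f\phi_{a+1},\phi_a\rangle=q_a/\sqrt a$.
So $\E|S_1|^2\le1+\sum_{a\ge1}(1-q_a)=2$, by~\eqref{eq:gsum}.
\eproof

We next estimate the contributions to $\ln|\chi_A'(\lambda_i)|$ of the moduli
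and of the arguments.

\begin{lemma}\label{le:radial}
For $1\le i\le n$ we have
$\sum_{b\le n,\,b\ne i}\E\ln_+(\Gamma_i/\Gamma_b)=i+O(1)$.
\end{lemma}

\proof
Let $(\Gamma_b')$ be an independent copy of $(\Gamma_b)$. By~\eqref{eq:gsum},
$$
 \sum_{b\ge1}\E\ln_+\frac{\Gamma_i}{\Gamma_b'}
 =\E\int_0^{\Gamma_i}\ln\frac{\Gamma_i}s\,ds=\E\Gamma_i=i .
$$
The term $b=i$ is at most $\sqrt{2\psi'(i)}<2$. The sum over $b>n$ increases
with $i$, and $\sum_{b>n}g_b(s)=\P(\Gamma_n'\le s)$. So this sum is at most
$$
 \E\Big(\one\{\Gamma_n'<\Gamma_n\}\int_{\Gamma_n'}^{\Gamma_n}
 \ln\frac{\Gamma_n}s\,ds\Big)
 \le\E\Big(\Gamma_n-\Gamma_n'-\Gamma_n'\ln\frac{\Gamma_n}{\Gamma_n'}\Big),
$$
where we used that the last integrand is nonnegative. The right-hand side
equals $n(\psi(n+1)-\psi(n))=1$.
\eproof

\begin{proposition}\label{pr:angular}
In the Kostlan numbering, uniformly in $n$ and $1\le i\le n$,
$$
 \E\sum_{b\ne i}\ln\frac{|\lambda_i-\lambda_b|}{\max\{|\lambda_i|,|\lambda_b|\}}
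 =\frac12\ln i+O(1).
$$
\end{proposition}

\proof
The conditional expectation of
$\sum_{k>1}\ln(|z_1-z_k|/\max\{|z_1|,|z_k|\})$ given the moduli is a function
$M(t_1,T)$ of $t_1$ and of the set $T=\{t_2,\ldots,t_n\}$. Let $Q_a$ be the law
of the set $\{\Gamma_b:b\le n,\ b\ne a\}$. Since $\tau$ is independent of the
arguments given the moduli, the expectation in the statement equals
\begin{equation}\label{eq:EM}
 \int_0^\infty g_i(t)\int M(t,T)\,dQ_i(T)\,dt .
\end{equation}
We estimate $M(t,\cdot)$ under the conditional law of $T$ given $t_1=t$, and
then pass to $Q_i$ by an entropy inequality.

Condition on $t_1=t$. The label $a=\tau(1)$ has law $p(a)=g_a(t)/F(t)$. In
other words, $a-1$ is a Poisson variable $N'$ of mean $t$ conditioned on the
event $N'<n$, which has probability $F(t)$. Given $a$, the other squared moduli,
indexed by their labels, are independent copies of the $\Gamma_b$, $b\ne a$. So
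$T$ has law $Q:=\sum_ap(a)Q_a$. By Lemma~\ref{le:inv}, $M(t,T)=\E(I\mid T)$,
where
$$
 I:=\sum_{a<b\le n}\frac{\one\{\Gamma_b<t\}}{b-a}
 +\sum_{b<a}\frac{\one\{\Gamma_b>t\}}{a-b}.
$$
Let $N$ be another Poisson variable of mean $t$, independent of $a$. As
$\P(\Gamma_b<t)=\P(N\ge b)$, we have $\E(I\mid a)=\E(\sum_{k=1}^d1/k\mid a)$,
where $d=\min\{N,n\}-a$ if $N\ge a$, and $d=a-1-N$ otherwise. This harmonic sum
differs by at most $1$ from $\ln V$, where $V:=1+|\min\{N,n\}-(a-1)|$.

Given $a$, the terms of $I$ are independent, and the squares of their ranges
sum to at most $\pi^2/3$. For $s=\pm\frac12$, Jensen's inequality and
Hoeffding's lemma therefore give
\begin{equation}\label{eq:mgf}
 \int e^{sM}dQ\le\E e^{sI}\le C\E e^{s\E(I\mid a)}\le C\E V^s
 \le\frac{C(1+t)^{s/2}}{F(t)} .
\end{equation}
In the last step we removed the conditioning on $N'<n$ at the cost of the
factor $1/F(t)$. For $s=\frac12$ we used that $V\le1+|N-N'|$ on this event and
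that $\E|N-N'|\le\sqrt{2t}$. For $s=-\frac12$ we used that the atoms of $N'$ are
at most $C(1+t)^{-1/2}$, whence $\E(1+|x-N'|)^{-1/2}\le C(1+t)^{-1/4}$ for every
integer $x$.

Let $\KL$ denote relative entropy. We apply the inequality
$\int f\,dQ_i\le\KL(Q_i\|Q)+\ln\int e^fdQ$ to $f=s(M-\frac12\ln(1+t))$. With
\eqref{eq:mgf} it yields
\begin{equation}\label{eq:entropy}
 \Big|\int M\,dQ_i-\frac12\ln(1+t)\Big|\le2\,\KL(Q_i\|Q)+2\ln\frac C{F(t)} .
\end{equation}
List $(\Gamma_b)_{b\ne i}$ and $(\Gamma_b)_{b\ne a}$ by increasing index. The
laws of their entries differ only at the positions $b$ with
$\min\{a,i\}\le b<\max\{a,i\}$, where they are $g_b$ and $g_{b+1}$ in some
order. Both $\KL(g_b\|g_{b+1})=\ln b-\psi(b)$ and
$\KL(g_{b+1}\|g_b)=\psi(b+1)-\ln b$ are at most $1/b$. Forgetting the order does
not increase relative entropy, so $\KL(Q_i\|Q_a)\le1+|\ln(a/i)|$. Moreover,
$$
 \sum_ap(a)\Big|\ln\frac a{1+t}\Big|
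 \le\ln\Big(\frac1{F(t)}\E\Big(\frac{1+N'}{1+t}+\frac{1+t}{1+N'}\Big)\Big)
 \le\ln\frac3{F(t)},
$$
since $\E(1+N')^{-1}=(1-e^{-t})/t$. By convexity of relative entropy,
\eqref{eq:entropy} now implies
$$
 \Big|\int M\,dQ_i-\frac12\ln i\Big|
 \le C+3\Big|\ln\frac{1+t}i\Big|+4\ln\frac1{F(t)} .
$$
It remains to integrate against $g_i$, as in~\eqref{eq:EM}. We have
$$
 \E\Big|\ln\frac{1+\Gamma_i}i\Big|
 \le\ln\E\Big(\frac{1+\Gamma_i}i+\frac i{1+\Gamma_i}\Big)\le\ln4 .
$$
Finally, $F$ is decreasing and $F(\Gamma_n)$ is uniform on $[0,1]$, so
$-\E\ln F(\Gamma_i)\le-\E\ln F(\Gamma_n)=1$.
\eproof

The worst conditioned zero is governed by the numbers
$c_j:=z_j^{n-1}/\chi_G'(z_j)$. With $\z_j:=z_j/\sqrt n$, they are the
coefficients of the partial fraction expansion
\begin{equation}\label{eq:H}
 H(u):=\prod_{j=1}^n\frac1{1-u\z_j}=\sum_{j=1}^n\frac{c_j}{1-u\z_j}.
\end{equation}

\begin{proposition}\label{pr:edge}
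Let $c_*:=\max_j|c_j|$. Then $c_*\ge1/n$, $\E c_*^2\le1$, and
$(\ln c_*)/\sqrt{\ln n}\to0$ in probability.
\end{proposition}

\proof
We have $\sum_jc_j=H(0)=1$, and $\E\sum_j|c_j|^2=1$ by~\eqref{eq:cancel}. This
proves the first two claims. Fix $\eps>0$ and put, for large $n$,
$$
 L:=\ln n,\quad b:=\eps\sqrt L,\quad k_0:=\lceil e^{6b}\rceil,\quad
 m:=\lfloor\sqrt n/L^4\rfloor,\quad\rho:=1-3L/m .
$$
It remains to show that $\ln c_*\ge-Cb$ with high probability, where $C$ does
not depend on $\eps$. We do this by finding a large value of $H$ on the circle
$|u|=\rho$.

\smallskip\noindent{\em Step 1: exponential moments.}
For $Z=\sum_{k\le m}\beta_kP_k$ write $[Z]:=\sum_kk|\beta_k|^2$. By
Lemma~\ref{le:schur}, uniformly in $Z$ and in the coefficients $y_j$,
\begin{equation}\label{eq:polymom}
 \E\Big|\sum_{j\le3L^3}y_jZ^j\Big|^2=(1+o(1))\sum_{j\le3L^3}|y_j|^2j!\,[Z]^j .
\end{equation}
For $\ell\le m$ let $Z_\ell(\theta):=\sum_{k\le\ell}\rho^ke^{\ii k\theta}P_k/k$,
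so that $[Z_\ell(\theta)]\le1+\ln\ell\le L$. Let $\Theta$ consist of $m$ equally
spaced angles. Let $\mathcal E$ be the event that $|Z_\ell(\theta)|\le L^2$ for
all $\ell\le m$ and $\theta\in\Theta$. Markov's inequality with exponent $2q$,
$q=\lceil L^2\rceil$, gives $\P(\mathcal E^c)\le2m^2(q/L^3)^q\le e^{-L^2}$.

Let $Z$ be a linear combination of boundedly many $Z_\ell(\theta)$,
$\theta\in\Theta$, with bounded coefficients. We claim that, uniformly,
\begin{equation}\label{eq:expmom}
 \E\big(e^{2\Re Z}\one_{\mathcal E}\big)=(1+o(1))\,e^{[Z]} .
\end{equation}
Indeed, let $f$ be the Taylor polynomial of $\exp$ of degree $\lceil L^3\rceil$.
On $\mathcal E$ we have $Z=O(L^2)$, and so $f(Z)=(1+o(1))e^Z$. Since $[Z]=O(L)$,
\eqref{eq:polymom} gives $\E|f(Z)|^2=(1+o(1))e^{[Z]}$. The coefficients of
$f(x)^2$ are dominated by those of $e^{2x}$, so
$\E|f(Z)|^4\le2e^{4[Z]}=e^{O(L)}$. By Cauchy--Schwarz, $\mathcal E^c$
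contributes $o(1)$ to $\E|f(Z)|^2$, and~\eqref{eq:expmom} follows.

\smallskip\noindent{\em Step 2: a first moment.}
For $k_0\le\ell\le m$ put
$$
 X_\ell(\theta):=\Re\big(Z_\ell(\theta)-Z_{k_0}(\theta)\big),\qquad
 v_\ell:=\sum_{k_0<k\le\ell}\frac{\rho^{2k}}k,\qquad v:=v_m .
$$
Using $\rho^{2k}\ge1-6kL/m$ for $k\le m/L$, we find $L/2-7b\le v\le L/2$ for
large $n$. Choose a set $\mathcal L$ of integers $k_0=\ell_0<\cdots<\ell_J=m$
with $1\le v_{\ell_{j+1}}-v_{\ell_j}\le3$. For $\theta\in\Theta$ define
$$
 W_\theta:=e^{2X_m(\theta)-v}\,\one_{\mathcal E}\,
 \one\{|X_\ell(\theta)-v_\ell|\le b\mbox{ for all }\ell\in\mathcal L\}.
$$
Let $B_\theta$ be the piecewise linear function on $[0,1]$ with value
$\sqrt{2/v}\,(X_\ell(\theta)-v_\ell)$ at $v_\ell/v$, for $\ell\in\mathcal L$.

By~\eqref{eq:expmom}, the measure $e^{2X_m(\theta)-v}\one_{\mathcal E}\,d\P$ has
mass $1+o(1)$. For bounded real $y_\ell$, boundedly many of them nonzero, the
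integral of $\exp\sum_\ell y_\ell(X_\ell(\theta)-v_\ell)$ against this measure
is
\begin{equation}\label{eq:laplace}
 (1+o(1))\exp\Big(\frac14\sum_{\ell,\ell'}y_\ell y_{\ell'}
 \min\{v_\ell,v_{\ell'}\}\Big).
\end{equation}
For $\ell<\ell'$ in $\mathcal L$ we may take
$y_{\ell'}=-y_\ell=\pm(v_{\ell'}-v_\ell)^{-1/2}$. This bounds the fourth moment
of $B_\theta(s)-B_\theta(s')$ by $C|s-s'|^2$, first at the nodes and then, by
interpolation, everywhere. So $B_\theta$ is tight in $C[0,1]$ under this
measure. By~\eqref{eq:laplace} it converges in law to a standard Brownian
motion $B$. Since $b\sqrt{2/v}\to2\eps$, we obtain, uniformly in $\theta$,
$$
 \E W_\theta\to p:=\P\big(\max_{[0,1]}|B|\le2\eps\big)>0 .
$$

\smallskip\noindent{\em Step 3: the second moment.}
Let $\theta,\theta'\in\Theta$ have distance $d\in[0,\pi]$ on the circle. For
$d>0$, summation by parts gives
\begin{equation}\label{eq:abel}
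 \Big|\sum_{\ell<k\le\ell'}\frac{\rho^{2k}}k\cos kd\Big|\le\frac\pi{\ell d}.
\end{equation}
Suppose first that $d\ge k_0^{-1/2}$. Repeat Step~2 for the measure
$e^{2X_m(\theta)+2X_m(\theta')-2v}\one_{\mathcal E}\,d\P$. By~\eqref{eq:abel},
all terms of $[Z]$ that mix $\theta$ and $\theta'$ are $o(1)$. Hence the mass
tends to $1$, and $(B_\theta,B_{\theta'})$ converges to a pair of independent
Brownian motions. This holds along every sequence of such pairs, so
$\E(W_\theta W_{\theta'})\to p^2$ uniformly.

Suppose now that $d<k_0^{-1/2}$. Let $\ell$ be the largest element of
$\mathcal L$ not exceeding $\max\{k_0,1/d\}$. If $W_\theta\ne0$, then
$X_\ell(\theta)\le v_\ell+b$. Therefore, by~\eqref{eq:expmom},
\begin{align*}
 \E(W_\theta W_{\theta'})
 &\le e^{2b+2v_\ell-2v}\,
 \E\big(e^{2X_m(\theta)-2X_\ell(\theta)+2X_m(\theta')}\one_{\mathcal E}\big)\\
 &\le2\exp\Big(2b+v_\ell+2\sum_{\ell<k\le m}\frac{\rho^{2k}}k\cos kd\Big).
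\end{align*}
The last sum is at most $3+\pi$: split it at the next element of $\mathcal L$
and use~\eqref{eq:abel}. Also $e^{v_\ell}\le\ell/k_0\le1+\min\{m,1/d\}/k_0$.
So, if $W:=\frac1m\sum_\theta W_\theta$, these pairs contribute to $\E W^2$ at
most
$$
 Ce^{2b}\big(k_0^{-1/2}+m^{-1}+L/k_0\big)=o(1).
$$
Thus $\E W\to p$ and $\E W^2\to p^2$. By Chebyshev's inequality $W>0$ with high
probability, and then $X_m(\theta)\ge v-b\ge L/2-8b$ for some $\theta$.

\smallskip\noindent{\em Step 4: the remaining frequencies.}
The function $\Re Z_{k_0}$ is a trigonometric polynomial of degree $k_0$. By
Bernstein's inequality, its maximum modulus is at most twice the maximum over
$10k_0$ equally spaced points. Take $q=\lceil1+\ln k_0\rceil$.
By~\eqref{eq:polymom}, $\P(|Z_{k_0}(\theta)|>eq)\le2e^{-2q}\le2k_0^{-2}$ for each
$\theta$. Hence $\max_\theta|\Re Z_{k_0}(\theta)|\le Cb$ with high probability.

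Chernoff's bound for the gamma distribution gives
\begin{equation}\label{eq:gammatail}
 \P\big(|\sqrt{\Gamma_n}-\sqrt n|>L\big)\le2e^{-cL^2}.
\end{equation}
So, with high probability, all $|z_j|\le\sqrt n+L$, and then
$\rho|\z_j|\le1-2L/m$. In this case the terms with $k>m$ in
$\ln|H(u)|=\Re\sum_ku^kP_k/k$ contribute at most $1/n$ for $|u|=\rho$.
Altogether, with high probability there is $u$ with
\begin{equation}\label{eq:bigH}
 |u|=\rho,\qquad|H(u)|\ge\sqrt n\,e^{-Cb}.
\end{equation}

\smallskip\noindent{\em Step 5: from $H$ to $c_*$.}
We bound the sum in~\eqref{eq:H}, in which now $|1-u\z_j|\ge1/m$.
By~\eqref{eq:cancel}, the sum of the $|c_j|^2$ over $|z_j|<\sqrt n-L$ has mean
$\P(\sqrt{\Gamma_n}<\sqrt n-L)$. By~\eqref{eq:gammatail}, these $j$ contribute
at most $1$ with high probability.

Cut the annulus $\big||z|-\sqrt n\big|\le L$ into $m$ congruent sectors, each of
area at most $5\pi L^5$. By the bound on the intensities, the number $N$ of
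eigenvalues in a sector satisfies $\E2^N=\sum_k\E\binom Nk\le e^{5L^5}$. So with
high probability no sector contains more than $10L^5$ eigenvalues. In the
annulus we have $|1-u\z_j|\ge c\,(1/m+|\arg(u\z_j)|)$. Summing over the sectors
gives, for all $|u|=\rho$,
$$
 |H(u)|\le1+Cc_*L^5m\ln m\le1+Cc_*\sqrt n\,L^2 .
$$
Since $\ln L=o(b)$, comparison with~\eqref{eq:bigH} yields $\ln c_*\ge-Cb$.
\eproof

\section{Proofs of the Main Results}\label{se:proofs}

\proofof{Theorem~\ref{th:main}}
Substituting $\|\chi_A\|=e^D\prod_b|\lambda_b|$ in~\eqref{eq:cond} gives the
identity
$$
 \ln\cond(\chi_A,\lambda_i)=D+\Lambda(|\lambda_i|)
 -\frac12\sum_{b\ne i}\ln_+\frac{\Gamma_i}{\Gamma_b}
 -\sum_{b\ne i}\ln\frac{|\lambda_i-\lambda_b|}{\max\{|\lambda_i|,|\lambda_b|\}} .
$$
As a function of $r^2$, the second bound in~\eqref{eq:Lambda} is integrable near
$1$ and bounded elsewhere. Since $g_i\le1$, it follows that
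$\E\Lambda(|\lambda_i|)=\alpha_in+O(1)$. Lemmas~\ref{le:D} and~\ref{le:radial}
and Proposition~\ref{pr:angular} handle the other three terms. This proves the
first assertion.

For the second, note that
$\alpha_{i+1}-\alpha_i=\P(\Gamma_i>\frac12)/(2i)\ge0.3/i$. Hence
$$
 (\alpha_i-\alpha_1)n-\frac{i-1}2-\frac12\ln i
 \ \ge\ (0.3\,n-0.5)\ln i-\frac{i-1}2 .
$$
For $n\ge10$ the right-hand side is concave in $i$, zero at $i=1$ and positive
at $i=n$. So the main term in the first assertion is smallest at $i=1$.

For the third, we have
$$
 0\le\alpha_i-\frac{\psi(i)+\ln2}2
 =\frac12\int_0^{1/2}\P(\Gamma_i\le t)\frac{dt}t\le\frac1{2^i\,i!}.
$$
Therefore $\sum_{i\le n}\alpha_i=\frac n2\ln\frac{2n}e+O(1)$. The average of
$\frac i2+\frac12\ln i$ over $i\le n$ is $\frac n4+\frac12\ln n+O(1)$.
Subtracting the two gives the claim.
\eproof

\proofof{Theorem~\ref{th:extremes}}
(i) We use~\eqref{eq:scaled} with $\sigma=\sqrt2$. Here
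$\ln\|\chi_G\|_{1/\sigma}=D+\ln|\det G|$, which has $L^1$-distance
$O(\sqrt{\ln n})$ from $U(0)$. In view of~\eqref{eq:Lambda}, it suffices to
prove
\begin{equation}\label{eq:unif}
 \E\max_j\Big|\ln|z_j\chi_G'(z_j)|-U(0)-\frac{|z_j|^2}2\Big|=O(\ln n).
\end{equation}
Since $U(r)\le U(0)+r^2/2$, Lemma~\ref{le:coef} bounds the expression inside the
absolute value from above by $\ln(Cn^3)+\frac12\ln_+S$, which has mean
$O(\ln n)$. For the other direction put
$$
 S':=\sum_j\frac{(n-1)!\,e^{|z_j|^2}}{|z_j|(1+|z_j|)^2\,|\chi_G'(z_j)|^2},\qquad
 S'':=\sum_j\frac{(1+|z_j|)^2}{|z_j|}.
$$
Then $\E S'=2$ by~\eqref{eq:cancel}, and $\E S''=O(n^{3/2})$. For every $j$,
$$
 |z_j\chi_G'(z_j)|^2\ge\frac{(n-1)!\,e^{|z_j|^2}}{S'S''}.
$$
As $\ln(n-1)!=2U(0)+O(\ln n)$, this proves~\eqref{eq:unif}.

\smallskip
(ii) Let $h(r):=n\ln_+r-r^2/4$. Let $R_n$ and $R_n'$ be the least and the
greatest of the $|\lambda_i|$. By the tail bounds for the $\Gamma_i$, outside an
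event of probability $Ce^{-c\sqrt n}$ we have $R_n\le n^{1/4}$ and
$\sqrt n\le R_n'\le2\sqrt n$. For large $n$ this implies $h(R_n')\ge n\ln_+R_n$.
Now $h$ is concave on $[1,\infty)$ and at least $h(1)$ on $[0,1]$. Hence
$$
 n\ln_+R_n-\frac{1+R_n^2}4\le\min_ih(|\lambda_i|)\le n\ln_+R_n .
$$
We have $\E R_n^2\le2$, and the exceptional event is negligible by
Cauchy--Schwarz. With~(i) we obtain
$$
 \E\big|\ln\condmin(\chi_A)-n\ln_+R_n\big|=O(\ln n).
$$
Finally, take $R=\inf_{k\ge1}\sqrt{2\Gamma_k}$. Then
$\P(R\ne R_n)\le\sum_{k>n}\P(\Gamma_k<\Gamma_1)=2^{-n}$, so $R_n$ may be
replaced by $R$ in the last display. Both claims follow.

\smallskip
(iii) We have $r^n\le e^{\Lambda(r)}\le2\max\{r,2\}^n$. By~\eqref{eq:cond},
$$
 c_*\le\frac{\condmax(\chi_A)}{\|\chi_A\|}\le2c_*+\eta,\qquad
 \eta:=2^{1+n/2}\max_j|z_j\chi_G'(z_j)|^{-1}.
$$
By H\"older's inequality and~\eqref{eq:cancel},
$$
 \E\sqrt\eta\le C\,2^{n/4}\Big(\E\sum_j|z_j|^{-1}\Big)^{1/2}
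 \Big(\E\sum_j|\chi_G'(z_j)|^{-2}\Big)^{1/4}
 \le\frac{C\,2^{n/4}\sqrt n}{(n-1)!^{1/4}}\le C .
$$
The variable $Y:=\ln\condmax(\chi_A)-\ln|\det A|$ satisfies
$$
 \ln c_*\le Y\le D+\ln_+(2c_*+\eta).
$$
By Lemma~\ref{le:D} and Proposition~\ref{pr:edge}, the right-hand side has
bounded mean. The left-hand side is at least $-\ln n$, and it is
$o(\sqrt{\ln n})$ in probability. So $Y/\sqrt{\ln n}\to0$ in probability and
$\E|Y|=o(\ln n)$. Both claims now follow from~\eqref{eq:det}, as
$|\det A|=2^{n/2}|\det G|$.
\eproof

\proofof{Theorem~\ref{th:iid}}
By Lemma~\ref{le:coef} and Markov's inequality, with high probability we have,
for all $s>0$ and all $j$,
$$
 \ln\|\chi_G\|_s\le U(s)+C\ln n,\qquad
 \ln|z_j\chi_G'(z_j)|\le U(|z_j|)+C\ln n .
$$
In view of~\eqref{eq:Lambda} and~\eqref{eq:scaled}, part~(i) needs the reverse
of the first inequality with error $o(n)$. Part~(ii) needs the reverse of both
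with error $O(n^\eps\ln n)$, for every $\eps>0$. We will use that $U$ is the
potential of the disc:
\begin{equation}\label{eq:potential}
 U(|w|)=\frac1\pi\int_{|z|\le\sqrt n}\ln|z-w|\,dz
 =\frac1\pi\int_{|z|\le\sqrt n}\ln\max\{|w|,|z|\}\,dz .
\end{equation}
The letters (a)--(e) refer to Theorem~\ref{th:known}.

\smallskip
(i) Jensen's formula and the concavity of the logarithm give
$$
 \ln\|\chi_G\|_s\ge J(s):=\sum_j\ln\max\{s,|z_j|\}.
$$
For $s\ge\sqrt n$ we have $J(s)\ge n\ln s=U(s)$. For $s=x\sqrt n$ with fixed
$x\in(0,1]$, apply~(a) to the bounded continuous function
$\ln\max\{x,\min\{|\z|,1\}\}$. With~\eqref{eq:potential} this shows that
$J(s)\ge U(s)-o(n)$ in probability.

The same holds for $J(0)=\ln|\det G|$. Indeed, $|\det G|$ is the product, over
$0\le d<n$, of the distance from row $d+1$ to the span of the first $d$ rows.
With high probability all these distances are at least $n^{-B}$ by~(b), and
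those with $1\le d\le n-n^{0.99}$ are at least $\kappa\sqrt{n-d}$ by~(c). So
$J(0)\ge\frac12\ln n!+n\ln\kappa-o(n)$, where $\kappa<1$ is arbitrary.

The function $J$ is nondecreasing, and $x\mapsto U(x\sqrt n)/n$ is $1$-Lipschitz
on $[0,1]$. Using a fine finite grid of values of $x$ that includes $0$, we
conclude that $\inf_s(J(s)-U(s))\ge-o(n)$ in probability.

\smallskip
(ii) By (b), (d), (e) and Lemma~\ref{le:gap}, we may assume that
$n^{-B}\le|z_j|\le2\sqrt n$ and $|z_j-z_k|\ge n^{-B}$ for all $j\ne k$.

Fix a smooth radial probability density $\varphi$ supported in the unit disc
and put $\ell:=\varphi*\ln|\cdot|$. Then $\ell$ is smooth and Lipschitz, and
$\ell(z)\ge\ln|z|$, with equality for $|z|\ge1$. Fix a smooth function $\omega$
equal to $1$ on $|z|\le3$ and supported in $|z|\le4$. For $|w|\le2\sqrt n$ let
$$
 f(z):=\omega(z/\sqrt n)\big(\ell(z-w)-\ln\sqrt n\big).
$$
Its Laplacian is $2\pi\varphi(z-w)$ plus a term of size $O(1/n)$ supported in
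$3\sqrt n\le|z|\le4\sqrt n$. So~(d) applies to $f$. It also applies to the
translate by $w$ of a fixed nonnegative bump function equal to $1$ on
$|z|\le2$. Take a union bound over an $n^{-2}$-net of points $w$ and
use~\eqref{eq:potential}. We find that, with high probability, for all
$|w|\le2\sqrt n$,
$$
 \sum_j\ell(z_j-w)\ge U(|w|)-Cn^\eps,\qquad\#\{j:|z_j-w|\le1\}\le Cn^\eps .
$$
Consequently, if all eigenvalues other than $w$ have distance at least
$n^{-B-2}$ from $w$, then
\begin{equation}\label{eq:lowerw}
 \sum_{j:\,z_j\ne w}\ln|z_j-w|\ge U(|w|)-Cn^\eps\ln n .
\end{equation}
Taking $w=z_j$ and using $|z_j|\ge n^{-B}$ gives the required lower bound for
$\ln|z_j\chi_G'(z_j)|$.

For $s\ge\sqrt n$ we have $\ln\|\chi_G\|_s\ge n\ln s=U(s)$. For $s<\sqrt n$,
the circle $|w|=s$ contains a point at distance at least $n^{-B-2}$ from all
eigenvalues. Indeed, if $s\le n^{-B}/2$, any point will do. Otherwise, the open
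discs of radius $2s/(n+1)$ around $n+1$ equally spaced points of the circle are
disjoint, and one of them contains no eigenvalue. We apply~\eqref{eq:lowerw} at
such a point and use $\|\chi_G\|_s\ge|\chi_G(w)|/\sqrt{n+1}$.
\eproof

\proofof{Corollary~\ref{cor:scale}}
Put $s:=1/\sigma$, $s_0:=\sqrt{n/e}$ and $\Psi(r):=U(r)-n\ln r$. The function
$U$ is increasing. The function $\Psi$ is nonincreasing and vanishes for
$r\ge\sqrt n$. We have $U(s_0)-U(0)=\Psi(s_0)=\frac n{2e}$ and
$$
 \Phi_\sigma(\sigma z)=\begin{cases}U(s)-U(|z|)&\mbox{if }|z|\le s,\\
 \Psi(s)-\Psi(|z|)&\mbox{if }|z|\ge s.\end{cases}
$$
For $s=s_0$ this is at most $\frac n{2e}$, so Theorem~\ref{th:iid}(ii) gives the
upper bound.

Fix a small $\delta>0$. By the circular law, with high probability $G$ has
eigenvalues $z,z'$ with $|z|\le\delta\sqrt n$ and $|z'|\ge(1-\delta)\sqrt n$. If
$s\ge s_0$, then $\Phi_\sigma(\sigma z)\ge\frac n{2e}-C\delta n$. If $s\le s_0$,
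the same bound holds for $\Phi_\sigma(\sigma z')$. Now apply
Theorem~\ref{th:iid}(i).
\eproof

\section{Additional remarks}\label{se:remarks}

\subsection{The best conditioned zero}

Theorems~\ref{th:main} and~\ref{th:extremes} show that the minimum of the
expectations and the expectation of the minimum grow at different rates. The
first rate is $\alpha_1\approx0.28$, while the second is
$$
 \E\ln_+R=\frac12\int_{1/2}^\infty\prod_{k\ge1}\P(\Gamma_k>t)\,\frac{dt}t
 \approx0.18 .
$$
The experiments in~\cite[\S4.1]{BCR} report a value near $0.05$ for the second
rate. This is closer to $\E\ln_+(R/\sqrt2)\approx0.04$, the corresponding
constant for entries of variance one, so the difference may be one of
normalization.

The limit law in Theorem~\ref{th:extremes}(ii) has an atom at $0$ of mass
$\P(R\le1)\approx0.46$. By Theorem~\ref{th:extremes}(i), a zero in the unit disc
is not exponentially ill-conditioned, and this mass is the limiting probability
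that such a zero exists.

\subsection{Other measures of condition}

For the Weyl norm $\|f\|_W^2=\sum_k\binom nk^{-1}|a_k|^2$, the numerator
of~\eqref{eq:cond} becomes $\|f\|_W(1+|\z|^2)^{n/2}$; see~\cite[\S4.2]{BCR}.
Since $|\det A|\le\|\chi_A\|_W\le\|\chi_A\|$, Lemma~\ref{le:D} still applies.
Hence the first assertion of Theorem~\ref{th:main} holds for this condition
number, with $\alpha_i$ replaced by $\frac12\E\ln(1+\chi^2_{2i})$. The same is
true for the projective condition number of Shub and Smale. It has the extra
factor $|\lambda_i|/\sqrt{1+|\lambda_i|^2}$, whose logarithm has bounded mean.
Our results say nothing about the componentwise condition number.

Theorem~2 of~\cite{BCR} bounds $\E\cond^2(\chi_A,\lambda)$ from below by
$(n-1)!\,2^n$, for a uniformly chosen eigenvalue $\lambda$ of a standard
Gaussian matrix. This expectation is in fact infinite. Indeed,
$\cond^2(\chi_A,\sqrt2\,z_j)\ge2^{-n}|z_j\chi_G'(z_j)|^{-2}$, and the integral
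in~\eqref{eq:cancel} diverges for $f(z)=|z|^{-2}$.

\end{document}
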